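# The Limits of Topology-Based Vote Retention in Federated Data Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In viscous-retained democracy, a federated learning server weights its clients using only the graph of who delegated to whom. We determine how good such weights can be. Our benchmark is a planner who knows every competence and chooses how much each client retains. When all weights are capped at $b$, viscous-retained democracy may obtain only a $1/b$ fraction of the planner's mean competence, however its viscosity and threshold are tuned. We give a linear-time rule, *proportional-retained democracy*, that always obtains the fraction $1-(1-1/b)^b>1-1/e$, and we construct trees on which no topology-based rule does better. More generally, we find the exact guarantee for every pair of caps and every performance level of one-person-one-vote. We then remove the planner's cap. For competences bounded away from 1, a variant of our rule that does no harm has error at most $e^{-\Lambda}$ whenever the planner can reach error $e^{-C\sqrt{n\Lambda}}$ with $n$ clients. Up to the constant $C$, no decision rule improves on this.

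## 1 Introduction

A server in federated learning (FL) must decide whose updates to collect and how to weight them. Uniform averaging corresponds to one-person-one-vote (*1p1v*). Kesari and Kesari (2025) proposed that clients instead delegate to more competent neighbors. In their *viscous-retained democracy*, each delegator forwards a fraction $\alpha$ of the votes it holds and keeps the rest. Their FedVRD server sees the delegations and collects updates from clients whose weight exceeds a threshold $\tau$. The aims are to improve on *1p1v*, limit individual influence and reduce uploads. They leave open how to choose $\tau$ on arbitrary graphs.

We ask what the best possible use of the delegation graph is. Our first contribution is an example on which every choice of $\alpha$ and $\tau$ that respects an influence cap is asymptotically no better than *1p1v*, although suitable retention would put all weight on perfect clients.

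Our second and main contribution is the exact limit for all rules that compute weights from the graph (Theorem 1). A single rule attains it, and a randomized version uses the fewest uploads that the cap permits. One consequence is that if an informed planner with the same cap can raise mean competence by $\Delta$, then our rule raises it by at least $\Delta^2/2$. The exponent and the constant are both optimal.

Our third contribution concerns error probabilities against a planner with no cap. We give a rule that does no harm on every delegation graph and find how reliable the planner must be for this rule to succeed (Theorem 2). A lower bound of the same order holds for arbitrary functions of the ballots (Theorem 3).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the theorems and proofs. Section 5 treats upload cost and states the algorithm, and Section 6 lists open questions.

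## 2 Related Work

Two lines of research are relevant: the accuracy of delegation, and the selection of representatives from a graph.

### 2.1 Accuracy of Delegation

Kahng et al. (2021) introduced the *do no harm* property. They showed that local mechanisms cannot combine it with positive gain, whereas a non-local mechanism with weights $o(\sqrt{\log n})$ can. Halpern et al. (2021) showed that a sublinear maximum weight and a linear increase in total competence suffice for doing no harm. Kesari and Kesari (2025) rely on this criterion. Chatterjee et al. (2025) identify graph classes on which local mechanisms work well. In all of these results the benchmark is *1p1v*.

Optimal delegation with known competences was studied by Caragiannis and Micha (2019), who proved it hard to approximate. For the viscous democracy of Boldi et al. (2011), Armstrong et al. (2024) proved hardness results and examined the best viscosity by simulation.

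We compare an uninformed server with an informed optimum, in the spirit of distortion (Procaccia and Rosenschein, 2006). To our knowledge, no tight guarantee of this kind was known for delegation graphs.

### 2.2 Selection from Delegation Graphs

Gölz et al. (2018) route delegations so as to minimize the largest weight. Papasotiropoulos et al. (2025) and Grossi et al. (2026) select proportional committees from delegation networks and justify them axiomatically. The former are closest to our rule, since they also give subtrees representation according to size. Schmidt-Kraepelin et al. (2025) study apportionment down a hierarchy.

Proportional division of seats is therefore an existing idea. What we add is that one particular version is exactly optimal for competence. The differential inequality in our proof is of the kind used to analyze continuous greedy (Calinescu et al., 2011). Our hard instance uses random elimination in stages, as in online matching (Karp et al., 1990).

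## 3 Model

### 3.1 Social Choice Framework

A set $V$ of $n$ voters, the clients, chooses between two alternatives. One is correct, and the server does not know which. The indicators $X_v$ of a correct vote are independent, and $q_v=\mathbb E X_v$ is the *competence* of $v$. Write $\bar q=\frac1n\sum_v q_v$.

A *weighting* is a vector $w\ge 0$ with $\sum_v w_v=n$. It has *cap* $b\ge1$ if $w_v\le b$ for all $v$. The weighting $\mathbf 1$ is *1p1v*.

### 3.2 Delegation Process and Graph

Each voter $v$ is either a *guru* or names a delegate $d(v)$. The resulting *delegation graph* is a forest rooted at the gurus. Throughout, competence profiles are *upward*, meaning that $q_{d(v)}\ge q_v$. Let $T_u$ consist of $u$ and its direct and indirect delegators, and let $N_u=|T_u|$.

Give each voter a fraction $\alpha_u\in[0,1]$, with $\alpha_u=0$ at gurus. Voter $u$ holds
$$z_u=1+\sum_{c:\,d(c)=u}\alpha_cz_c$$
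votes and retains $w_u=(1-\alpha_u)z_u$. We call such a $w$ a *retention weighting*. Viscous-retained democracy uses one common $\alpha$ for all delegators, and liquid democracy is the case $\alpha=1$.

**Lemma 3.1.** *A vector $w\ge0$ is a retention weighting if and only if $w(T_u)\le N_u$ for every $u$, with equality at gurus.*

*Proof.* In a retention weighting, $N_u-w(T_u)=\alpha_uz_u$ is the amount that $u$ forwards, which gives the conditions. Conversely, put $\phi_u=N_u-w(T_u)\ge0$. Then $w_u+\phi_u=1+\sum_{d(c)=u}\phi_c$, so the fractions $\alpha_u=\phi_u/(w_u+\phi_u)$ produce $w$. ∎

In particular, any redistribution that moves votes only toward gurus is a retention weighting.

A *topological rule* maps the delegation graph to a weighting, possibly at random. Its output need not be a retention weighting. After rescaling to total $n$, viscous democracy and FedVRD are topological rules.

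### 3.3 Accuracy

The share of correct votes and the *mean competence* of $w$ are
$$S(w)=\frac1n\sum_vw_vX_v,\qquad M(w)=\frac1n\sum_vw_vq_v .$$
The *error* of $w$ is the probability that weighted majority is wrong, with ties decided by a fair coin. By Hoeffding's inequality, real coefficients with $\sum_v c_v^2\le bn$ satisfy
$$\Pr\Big[\tfrac1n\textstyle\sum_vc_v(X_v-q_v)\le-\theta\Big]\le e^{-2\theta^2n/b}\qquad(\theta>0).\tag{1}$$
If $w$ has cap $b$, this applies both to $c=w$ and to $c=w-\mathbf 1$.

The *planner* knows $q$ and chooses a retention weighting on the given graph. Let $\mathrm{OPT}_a$ be the largest mean competence it can reach with cap $a$. Then $\bar q\le \mathrm{OPT}_a\le a\bar q$. We ignore the trivial profile $q=0$.

### 3.4 Layered and Broom Graphs

The *layered tree* with $L$ layers has branching number $K=L^2$. Layer $j$ consists of $K^{j-1}$ chains of $K^{L-j}$ voters each. For $j<L$, the bottom voter of each chain in layer $j$ is the delegate of the top voters of $K$ chains in layer $j+1$. Every layer contains $n/L$ voters.

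A *broom* is a chain together with leaves that all delegate to its bottom voter.

Our examples use tied competences. To remove ties, replace $q$ by $(1-\eta)q+\eta q'$, where $q'$ is upward with distinct values in $[1/4,3/4]$. The graph is unchanged, and all means and error probabilities are continuous as $\eta\to0$.

## 4 Vote Propagation

This section establishes three results.

- With an influence cap, tuning viscous-retained democracy does not improve on the worst-case ratio of *1p1v*.
- Proportional-retained democracy has the best guarantee of any topological rule.
- An override version does no harm and competes with an uncapped planner as well as any decision rule can, up to a constant in the exponent.

### 4.1 Viscous-Retained Democracy

*1p1v* always obtains at least $\mathrm{OPT}_a/a$. FedVRD cannot guarantee more, even if its parameters are chosen with knowledge of $q$.

**Proposition 4.1.** *Fix $a,b\ge1$ and $\varepsilon>0$. There is a union of chains with $\mathrm{OPT}_a=1$ on which every choice of $\alpha$ and $\tau$ whose rescaled weighting has cap $b$ gives mean competence at most $1/a+\varepsilon$.*

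*Proof.* Form $m$ groups of equal size, where group $j$ consists of $m^{m-j}$ chains of length $m^j$. In each chain of group $j$, give the top $\lceil m^j/a\rceil$ voters competence 1 and the others competence 0. Spreading each chain's votes evenly over these top voters shows that $\mathrm{OPT}_a=1$.

A delegator $u$ in a chain retains $1-\alpha^{N_u}$. After thresholding and rescaling, its weight is still a nondecreasing function of $N_u$. Let $x_j\le b$ be the largest weight of a delegator in group $j$. For $j<m$, at least a $1-1/m$ fraction of group $j+1$ has weight at least $x_j$. Since the total weight is $n$,
$$\frac1m\sum_{j<m}x_j\le\frac m{m-1}.$$
Delegators of competence 1 make up at most a $1/a$ fraction of each group, and there are at most $n/m$ gurus. Hence
$$M(w)\le\frac1a\Big(\frac m{m-1}+\frac bm\Big)+\frac bm,$$
which tends to $1/a$ as $m\to\infty$. ∎

The difficulty is that a delegator's weight reflects how many voters lie below it, but not how many better voters lie above it. This suggests assigning weight from the top down.

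### 4.2 Proportional-Retained Democracy

Fix a cap $b$, and call $b$ votes a *seat*. Each guru $u$ is handed $N_u/b$ seats. A voter handed $\sigma$ seats keeps $\min\{\sigma,1\}$. It divides the remainder among its direct delegators $c$ in proportion to $N_c$. Its weight $w^b_u$ is $b$ times the amount it keeps. We call this rule *proportional-retained democracy* (PRD).

To analyze all caps at once, we give each voter an interval $[\ell_u,r_u)$. Put $\ell_u=0$ at gurus and $\ell_u=r_{d(u)}$ elsewhere, and define
$$\mu_u=\frac{N_u}{1-\ell_u},\qquad r_u=\ell_u+\frac1{\mu_u}.$$
Then $1-r_u=(1-\ell_u)(1-1/N_u)$. Thus $r_u=1$ exactly at leaves, and the intervals along any path from a guru to a leaf partition $[0,1)$. If $d(c)=u$, then $\mu_c=\mu_uN_c/(N_u-1)$. Consequently, every non-leaf $u$ satisfies
$$\sum_{d(c)=u}\mu_c=\mu_u.\tag{2}$$

For $t\in[0,1]$, with $x_+=\max\{x,0\}$, define
$$f_u(t)=\min\{1,\mu_u(t-\ell_u)_+\},\qquad G(t)=\frac1n\sum_uf_u(t)q_u,$$
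$$U_t=\{u:r_u\le t\},\qquad C_t=\{u:\ell_u\le t<r_u\}.$$
The function $G$ is continuous and piecewise linear, with $G(0)=0$ and $G(1)=\bar q$. Its right derivative is $g(t)=\frac1n\sum_{u\in C_t}\mu_uq_u$.

**Lemma 4.2.** *The vector $w^b$ is a retention weighting with cap $b$, and $w_u^b=bf_u(1/b)$. Moreover, $|U_{1/b}|\le n/b$, the function $G$ is concave, and $M(w^b)=bG(1/b)\ge\bar q$.*

*Proof.* Let $t=1/b$. We claim that $u$ is handed $\sigma_u=\mu_u(t-\ell_u)_+$ seats. This holds at gurus. If it holds at $u$, then $u$ keeps $f_u(t)$ and has $\mu_u(t-r_u)_+$ left. A direct delegator $c$ receives the fraction $N_c/(N_u-1)$ of this, which is $\mu_c(t-\ell_c)_+$. The claim follows by induction.

Nothing is left over at a leaf. Therefore
$$w^b(T_u)=b\sigma_u=N_u\frac{(1-b\ell_u)_+}{1-\ell_u}\le N_u,$$
with equality at gurus, and Lemma 3.1 applies. Every member of $U_t$ has weight $b$, so $|U_t|\le n/b$.

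When $t$ passes $r_u<1$, voter $u$ is replaced in $C_t$ by its direct delegators. They are no more competent than $u$, so (2) shows that $g$ is nonincreasing. Hence $G$ is concave, which gives $bG(1/b)\ge G(1)$. ∎

The next lemma bounds the planner in terms of the same function $G$.

**Lemma 4.3.** *Let $0<t<1$. For every $a\ge1$,*
$$\mathrm{OPT}_a\le aG(t)+(1-t)g(t).\tag{3}$$
*For every retention weighting $w$, whatever its cap,*
$$\frac1n\sum_{v\notin U_t}w_vq_v\le \frac{G(t)}t.\tag{4}$$

*Proof.* The sets $T_u$ with $u\in C_t$ partition $V\setminus U_t$. Each has total weight at most $N_u$ and competences at most $q_u$. For $u\in C_t$ we also have $N_u=\mu_u(1-\ell_u)=f_u(t)+(1-t)\mu_u$. Hence
$$\frac1n\sum_{v\notin U_t}w_vq_v\le\frac1n\sum_{u\in C_t}f_u(t)q_u+(1-t)g(t).$$
If $w$ has cap $a$, then $w_u\le a=af_u(t)$ on $U_t$. Adding these terms gives (3).

For (4), the right side of the display is at most $G(t)+(1-t)g(t)$, and $g(t)\le G(t)/t$ by concavity. ∎

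### 4.3 The Optimal Guarantee

For $a>1$ and $y\in[1/a,1]$, define $s\in[0,1]$ by $(1-s)^a=(ay-1)/(a-1)$. Set
$$h(t)=(1-\min\{t,s\})^{a-1},\qquad \Phi_{a,b}(y)=b\int_0^{1/b}h(t)\,dt .$$
The choice of $s$ makes $\int_0^1h=y$. The smallest value of $\Phi_{a,b}$ is
$$\rho(a,b)=\Phi_{a,b}(1/a)=\frac ba\Big(1-\Big(1-\frac1b\Big)^a\Big).$$

**Theorem 1.** *Let $a>1$ and $b\ge1$.*

*(a) On every delegation graph and for every upward profile,*
$$M(w^b)\ \ge\ \Phi_{a,b}\Big(\frac{\bar q}{\mathrm{OPT}_a}\Big)\,\mathrm{OPT}_a\ \ge\ \rho(a,b)\,\mathrm{OPT}_a .$$

*(b) For every $y\in[1/a,1]$ and $\varepsilon>0$, there is a tree with the following property. For every topological rule with cap $b$, possibly randomized, some upward profile has*
$$\mathrm{OPT}_a=1,\qquad|\bar q-y|\le\varepsilon,\qquad \mathbb E\,M(w)\le\Phi_{a,b}(y)+\varepsilon .$$

PRD does not depend on $a$ or $y$, so it is optimal for all of them simultaneously.

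*Proof of (a).* Let $y=\bar q/\mathrm{OPT}_a$ and $H(t)=\int_0^th$. Outside finitely many points, (3) gives
$$\frac d{dt}\big[(1-t)^{-a}G(t)\big]=\frac{aG(t)+(1-t)g(t)}{(1-t)^{a+1}}\ge\frac{\mathrm{OPT}_a}{(1-t)^{a+1}} .$$
Integrating from 0 yields
$$G(t)\ge \mathrm{OPT}_a\,\frac{1-(1-t)^a}{a}$$
for $t<1$, and also for $t=1$ by continuity. Thus $G\ge \mathrm{OPT}_a\, H$ on $[0,s]$.

We also have $G(1)=\bar q=\mathrm{OPT}_a\,H(1)$. On $[s,1]$ the function $H$ is affine and $G$ is concave, so the inequality extends to this interval. Evaluating it at $t=1/b$ proves (a). ∎

*Proof of (b).* Take the layered tree with $L$ layers. For $1\le j<L$, let
$$\kappa_j=\begin{cases}\min\{K,\lfloor (a-1)K/(L-j)\rfloor\}&\text{if } j\le sL,\\ 0&\text{otherwise.}\end{cases}$$
Draw a profile from the top down. The chain in layer 1 is *good*. For each good chain in layer $j<L$, choose $\kappa_j$ of the $K$ subtrees attached to it uniformly at random, and declare all their voters *bad*. The chains heading its other subtrees are good. Good voters have competence 1 and bad voters have competence 0. Every resulting profile is upward.

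*The planner.* A subtree attached to a chain in layer $j$ has $(L-j)K^{L-j-1}$ voters. Spread the votes of the bad subtrees attached to each good chain evenly over that chain. Its members then have weight $1+\kappa_j(L-j)/K\le a$. All weight now lies on good voters, so $\mathrm{OPT}_a=1$ for every outcome of the draw.

*The server.* Exactly a fraction $\gamma_j=\prod_{i<j}(1-\kappa_i/K)$ of layer $j$ is good, and each of its voters is good with probability $\gamma_j$. Define the nonincreasing function $h_L(t)=\gamma_{\lfloor Lt\rfloor+1}$ on $[0,1)$. Then $\bar q=\int_0^1h_L$.

A weighting with cap $b$ puts at most a $b/L$ share of its weight on each layer. Its expected mean competence is largest when it fills the layers in order. Hence every fixed $w$ with cap $b$ satisfies
$$\mathbb E_q\,M(w)\le b\int_0^{1/b}h_L(t)\,dt.\tag{5}$$
The tree is fixed, so the rule's output is independent of the draw. Averaging (5) over the rule's randomness shows that some profile obeys the same bound.

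*The limit.* Fix $t<1$ and let $L\to\infty$. Uniformly for $j\le L\min\{t,s\}$, we have $\kappa_j/K=(a-1)/(L-j)+O(L^{-2})$. Therefore
$$\ln h_L(t)=-\sum_{j\le L\min\{t,s\}}\frac{a-1}{L-j}+O(1/L)\ \longrightarrow\ \ln h(t).$$
By dominated convergence, $\bar q\to y$ and the right side of (5) tends to $\Phi_{a,b}(y)$. A sufficiently large $L$ proves (b). ∎

For equal caps, the optimal ratio is $\rho(b,b)=1-(1-1/b)^b$. As $b\to\infty$ with $y>0$ fixed, $bs\to\ln(1/y)$, and so
$$\Phi_{b,b}(y)\to\int_0^1\max\{e^{-x},y\}\,dx=\begin{cases}1-1/e&\text{if } y\le1/e,\\ 1+y\ln y&\text{if } y\ge 1/e.\end{cases}$$

Theorem 1 also shows that PRD improves on *1p1v* whenever the planner can.

**Corollary 4.4.** *For every $b>1$,*
$$M(w^b)-\bar q\ \ge\ \frac{(\mathrm{OPT}_b-\bar q)^2}{2\,\mathrm{OPT}_b}.$$
*No topological rule with cap $b$ satisfies this with a constant larger than $1/2$, or with a smaller exponent and any positive constant.*

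*Proof.* Take $a=b$ and write $\Phi=\Phi_{b,b}$. Differentiating in $s$ gives
$$\frac{dy}{ds}=-(b-1)(1-s)^{b-1},\qquad\frac{d\Phi}{ds}=-(b-1)(1-s)^{b-2}(1-bs)_+ .$$
By Bernoulli's inequality and the bound $h\ge(1-s)^{b-1}$,
$$\Phi'(y)=\frac{(1-bs)_+}{1-s}\le(1-s)^{b-1}\le y .$$
Since $\Phi(1)=1$, integration gives $\Phi(y)\ge(1+y^2)/2$. Equivalently, $\Phi(y)-y\ge(1-y)^2/2$, and Theorem 1(a) gives the inequality.

As $s\to0$, both $1-\Phi'(y)$ and $1-y$ equal $(b-1)s+O(s^2)$. Hence $\Phi(y)-y\sim(1-y)^2/2$ as $y\to1$, and Theorem 1(b) gives optimality. ∎

In terms of accuracy, we obtain a sharp threshold.

**Corollary 4.5.** *Fix $a>1$, $b\ge1$ and $\lambda\in(1/2,1]$, and let $\rho=\rho(a,b)$.*

*(a) If $\lambda\rho>1/2$, then PRD has error at most $e^{-2(\lambda\rho-1/2)^2n/b}$ whenever $\mathrm{OPT}_a\ge\lambda$.*

*(b) If $\lambda\rho<1/2$, then every topological rule with cap $b$ has a sequence of instances with $\mathrm{OPT}_a=\lambda$ on which its error tends to 1 and the planner's error tends to 0.*

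*Proof.* Part (a) follows from Theorem 1(a) and (1).

For (b), use the construction of Theorem 1(b) with $s=1$, and fix $L$ so that $\lambda b\int_0^{1/b}h_L<1/2$. Take $R$ disjoint copies with independent profiles, and give good voters competence $\lambda$. Then $\mathrm{OPT}_a=\lambda$, and by (1) the planner's error tends to 0 as $R\to\infty$.

Fix any $w$ with cap $b$. Over the random profile and the votes, $S(w)$ has mean at most $\lambda b\int_0^{1/b}h_L$, by the argument for (5). It is a sum of $R$ independent terms in $[0,b/R]$. By Chebyshev's inequality, $\Pr[S(w)<1/2]\to1$ uniformly in $w$. Average over the rule's randomness and choose a worst profile. ∎

For equal caps, the threshold $1/(2\rho)$ is $2/3$ at $b=2$ and tends to $e/(2e-2)\approx0.791$.

### 4.4 Do No Harm Property

A rule *does no harm* if its error exceeds that of *1p1v* by at most $o(1)$, uniformly over instances as $n\to\infty$. We now obtain this property while competing with a planner that has no cap.

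Fix $2\le\Lambda\le n/1024$, and put
$$k=\sqrt{n\Lambda},\qquad b=n/k,\qquad\theta=\sqrt{k/(2n)}\le1/8 .$$
The *override rule* elects an alternative if it receives more than a $1/2+\theta$ share under $w^b$. Otherwise it follows *1p1v*. This rule treats the alternatives symmetrically and is monotone in every ballot. It is not a local delegation mechanism, so the impossibility result of Kahng et al. does not apply to it.

**Theorem 2.** *On every delegation graph and for every upward profile, the following hold.*

*(a) The error of the override rule exceeds that of 1p1v by at most $e^{-\Lambda}$.*

*(b) Suppose that all competences are at most $1-\delta$, where $\delta>0$, and that some retention weighting has error at most $\exp(-34\sqrt{n\Lambda}/\delta)$. Then the override rule has error at most $e^{-\Lambda}$.*

*Proof.* Note that $2\theta^2n/b=\Lambda$.

(a) If the rule is wrong while *1p1v* is right, then $S(w^b)-S(\mathbf 1)<-\theta$. This difference has nonnegative mean by Lemma 4.2. Apply (1) with $c=w^b-\mathbf 1$.

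(b) By (1), it suffices to show that $M(w^b)>1/2+2\theta$. Suppose otherwise, and let $w$ be any retention weighting. Put $U=U_{1/b}$, so that $|U|\le k$.

Let $P$ be the law of the votes. Let $P'$ be their law when competences are changed to 0 on $U$ and to $(1-8\theta)q_v$ elsewhere. Applying (4) to the original profile gives
$$\mathbb E_{P'}S(w)\le(1-8\theta)M(w^b)\le(1-8\theta)(\tfrac12+2\theta)\le\tfrac12(1-4\theta).$$
By Markov's inequality, the event $A=\{S(w)<1/2\}$ has $P'(A)\ge4\theta$.

The second moment of $dP'/dP$ under $P$ is a product over voters. A voter in $U$ contributes $1/(1-q_v)\le e^{1/\delta}$. Any other voter contributes $1+64\theta^2q_v/(1-q_v)\le e^{64\theta^2/\delta}$. By Cauchy–Schwarz,
$$16\theta^2\le P'(A)^2\le P(A)\,e^{(k+64\theta^2n)/\delta}=P(A)\,e^{33k/\delta}.$$
Since $16\theta^2=8k/n\ge8/k>e^{-k}$, we obtain $P(A)>e^{-34k/\delta}$. This holds for every retention weighting, contradicting the hypothesis. ∎

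With $\Lambda=\ln n$, part (a) gives do no harm with no assumption on tree sizes, the number of delegations or competence gaps. The hypothesis of part (b) is strong, but an exponent of this order is necessary. The proof uses Le Cam's two-point method.

**Theorem 3.** *Let $2\le\Lambda\le n/1024$. Consider any rule, possibly randomized, that maps the delegation graph and all $n$ ballots to an alternative. There is an instance with competences in $[1/4,3/4]$ on which the rule has error greater than $e^{-\Lambda}$, while some retention weighting has error at most $\exp(-\sqrt{n\Lambda}/131)$.*

*Proof.* Let $k=\sqrt{n\Lambda}$, $m=\lfloor k\rfloor$ and $\varepsilon=\sqrt{m/(64n)}<1/4$. Since $k\ge32\Lambda\ge64$, we have $m\ge63k/64\ge31\Lambda$.

Take a broom whose chain has $m$ voters, each of competence $1/2+\varepsilon$. Independently make each of the other $n-m$ voters *weak* with probability $\varepsilon/(\varepsilon+1/4)\le4\varepsilon$. Weak leaves have competence $1/4$, and the other leaves have competence $1/2+\varepsilon$. Choose the correct alternative uniformly at random.

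Averaged over the profile, the leaves' ballots are independent fair coins under either choice of the correct alternative. Let $P$ and $Q$ be the two resulting laws of all ballots. By Cauchy–Schwarz, the average error of any rule is at least
$$\frac12\sum_x\min\{P(x),Q(x)\}\ge\frac14\Big(\sum_x\sqrt{P(x)Q(x)}\Big)^2=\frac14(1-4\varepsilon^2)^m .$$
This is at least $\frac14e^{-8\varepsilon^2m}\ge\frac14e^{-\Lambda/8}$.

Let $B$ be the number of weak leaves. Hoeffding's inequality gives
$$\Pr[B>8\varepsilon n]\le e^{-32\varepsilon^2n}=e^{-m/2}\le e^{-15\Lambda}.$$
For $\Lambda\ge2$ we have $\frac14e^{-\Lambda/8}-e^{-15\Lambda}>e^{-\Lambda}$. So for some profile with $B\le8\varepsilon n$ and some choice of the correct alternative, the rule has error greater than $e^{-\Lambda}$.

On this instance, let the planner spread the weak leaves' votes evenly over the chain. Then $M(w)=1/2+\varepsilon$ and
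$$\sum_vw_v^2\le n-m+m(1+B/m)^2\le 2n+2B^2/m\le4n .$$
By (1), its error is at most $e^{-\varepsilon^2n/2}=e^{-m/128}<e^{-k/131}$. ∎

## 5 Cost Analysis

A weighting with cap $b$ requires at least $n/b$ uploads. When $k=n/b$ is an integer, PRD can meet this bound by systematic sampling (Madow, 1949).

**Algorithm 1 (one aggregation round).**

1. Receive the delegations and compute every $N_u$ from the leaves up.
2. Compute the seat amounts $f_u(1/b)$ from the gurus down.
3. Place half-open intervals of these lengths end to end on $[0,k)$, and draw $\xi$ uniformly from $[0,1)$.
4. Request updates from the clients whose intervals contain $\xi,\xi+1,\dots,\xi+k-1$.
5. Average these updates with equal weights.

No interval is longer than 1, so exactly $k$ distinct clients upload, and client $u$ is chosen with probability $f_u(1/b)$. The expected mean competence is therefore $M(w^b)$. The algorithm meets the guarantee of Theorem 1 in expectation, and selecting the clients takes $O(n)$ arithmetic operations. The override rule does not share this saving, because its fallback reads every ballot.

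As an illustration, take the network of four chains of ten clients used by Kesari and Kesari. Give the top five clients in each chain competence $0.8$ and the others $0.1$. At $\alpha=1/2$, viscous-retained democracy moves $31/32$ of a vote across the middle of each chain. Direct calculation gives the following values.

| Rule | Largest weight | Uploads | Mean competence |
|---|---|---|---|
| *1p1v* | 1 | 40 | 0.450 |
| Viscous-retained, $\alpha=1/2$, no threshold | 1.998 | 40 | 0.518 |
| PRD, $b=2$ | 2 | 20 | 0.800 |

On this symmetric network, a well-placed threshold would select the same twenty clients as PRD. Proposition 4.1 shows that thresholds can fail when chain lengths differ.

## 6 Future Work

Theorem 1 is exact for fixed caps, but its extremal trees are large, and the optimal ratio at a given $n$ remains open. Theorems 2 and 3 agree only up to a constant in the exponent. Our guarantees also concern a single round of the binary voting model with truthful upward delegation. Extending them to misreported delegations, and to the convergence of training over many rounds, are natural next steps.
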